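# Nearly Tight Horizon Dependence for Hessian Aided Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Hessian aided policy gradient finds an $\epsilon$-stationary policy with $\mathcal O(1/\epsilon^3)$ trajectories, times a polynomial in the horizon. We determine how much of this cost is necessary. Consider $\gamma$-discounted MDPs with countably many states, returns bounded by $V$, scores bounded by $G$ and log-policy Hessians of order $G^2$. Suppose a trajectory visits at most $K\le\infty$ distinct states, and let $\kappa=\min\{K,(1-\gamma)^{-1/2}\}$. For $\gamma\ge1/2$, small $\epsilon$ and at least logarithmically many parameters, every learner needs $\tilde\Omega((\kappa GV/\epsilon)^3)$ trajectories, even if it knows the policy class and can restart anywhere. On-policy sampling attains this bound when $K=\infty$. A new Hessian estimator attains it for every $K$, given resets to visited states. Without resets, off-policy sampling attains it up to logarithms and a factor of the dimension.

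## 1. Introduction

Policy gradient methods improve a parameterized policy in a Markov Decision Process (MDP) using derivatives estimated from simulated trajectories. The objective is non-concave, so the usual target is an $\epsilon$-approximate first-order stationary point ($\epsilon$-FOSP). The usual measure of cost is the number of trajectories.

Shen et al. (2019) reduced this number from $\mathcal O(1/\epsilon^4)$ to $\mathcal O(1/\epsilon^3)$ with the Hessian Aided Policy Gradient (HAPG) method, which tracks the gradient by integrating sampled Hessians. Their estimators add one score per transition, and so their bound deteriorates with the horizon. For trajectories of length about $1/(1-\gamma)$ it is of order $(1-\gamma)^{-6}\epsilon^{-3}$.

Existing lower bounds do not say how much of this is necessary. The $\Omega(1/\epsilon^3)$ bound of Paczolay et al. (2026) hides states and actions from the learner, and its authors note that it does not cover observed trajectories. The distinction matters, because a learner that sees the states can detect loops, and loops turn out to cost nothing.

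**Contributions.** We work under the two assumptions of Shen et al., with countably many states and an infinite discounted horizon. Let $V$ bound the return, $G$ the score, and $K$ the number of distinct states in a trajectory. Put

$$\kappa:=\min\{K,(1-\gamma)^{-1/2}\},\qquad \Gamma:=\kappa GV/\epsilon. \tag{1}$$

Suppose $\epsilon\le GV$, and that the bound on the log-policy Hessian lies between $G^2$ and $\kappa G^2$. With $d$ parameters, we prove the following.

| Access to the MDP | Restriction | Expected trajectories |
|---|---|---|
| any start state, any actions | $\gamma\ge\frac12$, large $\Gamma$, $d\gtrsim\log\Gamma$ | $\tilde\Omega(\Gamma^3)$ |
| on-policy | $K=\infty$ | $\mathcal O(\Gamma^3)$ |
| on-policy with resets | none | $\mathcal O(\Gamma^3)$ |
| off-policy, no resets | none | $\tilde{\mathcal O}(d\,\Gamma^3)$ |
| on-policy | $S$ states in total | $\mathcal O((SGV/\epsilon)^3)$ |

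The lower bound is our main result. For unit rewards and scores, it shows that the optimal rate in the protocol of HAPG is $\tilde\Theta((1-\gamma)^{-9/2}\epsilon^{-3})$. The third row shows that, with resets and $V$ fixed, the optimal rate stops growing once the horizon exceeds $K^2$. We do not claim that the exponent of $S$ in the last row is optimal.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Constants in $\mathcal O(\cdot)$ are absolute. A tilde hides powers of $\log(2d\Gamma)$.

## 2. Preliminaries

An MDP has a countable state space, measurable action sets that may depend on the state, an initial distribution $\rho$, a transition kernel and a reward $r$. The policy $\pi_\theta(a|s)$ is a positive density, twice continuously differentiable in $\theta\in\mathbb R^d$, and known to the learner. The objective is

$$J(\theta):=\mathbb E\sum_{h\ge1}\gamma^hr(s_h,a_h).$$

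A learner *finds an $\epsilon$-FOSP* if its output satisfies $\mathbb E\|\nabla J(\hat\theta)\|\le\epsilon$. Write $\psi(s,a):=\nabla\log\pi_\theta(a|s)$ and $A(s,a):=\nabla^2\log\pi_\theta(a|s)$.

**Assumption 2.1** (reward). *$|r(s,a)|\le R$ for all $s,a$.*

**Assumption 2.2** (policy). *$\|\psi(s,a)\|\le G$ and $\|A(s,a)\|\le L$ for all $\theta,s,a$.*

**Assumption 2.3** (range). *A trajectory from $\rho$ almost surely visits at most $K$ distinct states, where $2\le K\le\infty$.*

The third assumption is vacuous when $K=\infty$. It does not depend on $\theta$, since the densities are positive, and it extends to trajectories started at any reachable state. It holds, for example, when each episode draws one of infinitely many $K$-state environments.

Let $V:=\gamma R/(1-\gamma)$. After each action we stop the trajectory with probability $1-\gamma$, and we call its length $H$. Then

$$Y:=\tfrac{\gamma}{1-\gamma}\,r(s_H,a_H)\quad\text{satisfies}\quad |Y|\le V,\qquad \mathbb EY=J(\theta).$$

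An *on-policy* learner runs policies $\pi_\theta$ from $\rho$. A learner *with resets* may also start from a state it has already seen. An *off-policy* learner starts from $\rho$ but may run any stationary policy. Every run counts as one trajectory.

### 2.1. Hessian Aided Variance Reduction

Suppose we can sample estimators $\hat g(\theta)$ of $\nabla J(\theta)$ and $\hat h(\theta,v)$ of $\nabla^2J(\theta)v$. We use the recursion of Shen et al. (2019), which builds on SPIDER (Fang et al., 2018).

> **Algorithm 1** (HAPG recursion with epoch length $p$ and step size $\eta$)
>
> For $t=0,\dots,T-1$:
>
> 1. If $p$ divides $t$, let $g^t$ be the mean of $p^2$ independent copies of $\hat g(\theta^t)$.
> 2. Otherwise put $v=\theta^t-\theta^{t-1}$. Let $g^t$ be $g^{t-1}$ plus the mean of $p$ independent copies of $\hat h(\theta^{t-1}+av,v)$, each with its own uniform $a\in[0,1]$.
> 3. Set $\theta^{t+1}=\theta^t+\eta g^t/\|g^t\|$, with no move if $g^t=0$.
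>
> Return one of $\theta^0,\dots,\theta^{T-1}$ uniformly at random.

## 3. Methodology

We give three pairs of estimators. The first is the likelihood-ratio pair of HAPG, adapted to geometric stopping. With $\Sigma:=\sum_{h\le H}\psi(s_h,a_h)$, let

$$\hat g=Y\Sigma,\qquad \hat h=Y\Big(\Sigma\langle\Sigma,v\rangle+\sum_{h\le H}A(s_h,a_h)v\Big).\tag{2}$$

The other two pairs require $K<\infty$.

### 3.1. A Hessian Estimator without Loops

A trajectory started at $s$ consists of loops back to $s$, followed by a *final excursion* $e$ that does not return. Write $Y(e)$ for its payoff, $\psi(e)$ and $A(e)$ for the values of $\psi$ and $A$ at its first step, and $e^+$ for the rest of $e$.

An *$s$-stopped path* is a trajectory that is also cut on reaching $s$, before acting there. If such a path $\omega$ acts at a state $u$, let $\psi_\omega(u)$ be the score of its last action at $u$. Let $b_s(u)$ be the mean of $\psi_\omega(u)$ over $s$-stopped paths started at $u$. Define

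$$Z_s(\omega):=\sum_{u:\ \omega\text{ acts at }u}\big(\psi_\omega(u)-b_s(u)\big),\qquad W(e):=\psi(e)+Z_s(e^+).$$

The sum has at most $K$ terms, however long the path is.

Let $w(s)$ be the probability that a trajectory from $\rho$ visits $s$. Given a visit, let $\omega_0$ be the part before the first one. Let $e_1,e_2,e_3$ be independent final excursions from $s$, also independent of $\omega_0$, and write $Y_j=Y(e_j)$ and so on. The appendix proves

$$\nabla J=\sum_sw(s)\,\mathbb E\big[Y_1(\psi_1-\psi_2)\big],\tag{3}$$

$$\nabla^2J\,v=\sum_sw(s)\,\mathbb E\Big[Y_1(\psi_1-\psi_2)\big\langle Z_s(\omega_0)+W_1+W_2-2W_3,v\big\rangle+Y_1(A_1-A_2)v\Big].\tag{4}$$

To sample these expressions, proceed as follows.

1. Draw a trajectory from $\rho$ and a uniform index $i\le K$. If the trajectory has fewer than $i$ distinct states, return zero. Otherwise let $s$ be the $i$-th distinct state.
2. Run three trajectories from $s$ to obtain $e_1,e_2,e_3$.
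3. For each $\omega\in\{\omega_0,e_1^+,e_2^+,e_3^+\}$, choose a state $u$ of $\omega$ in the same way, with a fresh index. Run an $s$-stopped path $\omega'$ from $u$. Replace $Z_s(\omega)$ by $K(\psi_\omega(u)-\psi_{\omega'}(u))$, or by zero if no state was chosen.
4. Let $\hat g$ and $\hat h$ be $K$ times the bracketed quantities in (3) and (4).

### 3.2. Policy Tilting in Place of Resets

Fix $\theta$. For a bounded function $f(s,a)$, let $\pi^f\propto\pi_\theta e^f$, and let $\mathcal J(f)$ be the objective of $\pi^f$. We will see that $\mathcal J$ is analytic within radius $1/(8K)$ for every $\gamma$. Its derivatives can therefore be estimated from payoffs alone.

Fix an integer $D\ge2$. For $j=1,2$, Markov's polynomial inequality gives $|q^{(j)}(0)|\le D^{2j}\max_{[-1,1]}|q|$ for every polynomial $q$ of degree at most $D$. By duality, there is a signed measure $m_j$ on $[-1,1]$ with total variation $\|m_j\|\le D^{2j}$ and $\int q\,dm_j=q^{(j)}(0)$ for all such $q$.

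Given $|f|\le1$, draw $z$ from $|m_j|/\|m_j\|$ and run one trajectory of $\pi^{zf/(16K)}$. Put

$$\Delta_j[f]:=\pm(16K)^j\|m_j\|\,Y,$$

using the sign of $m_j$ at $z$.

Draw $\xi$ uniformly from $\{\pm1\}^d$. For a vector-valued $\phi(s,a)$, let $\phi^\xi$ be $\langle\xi,\phi\rangle/D$ clipped to $[-1,1]$. For a unit vector $v$, let $f_\pm:=\frac12\big((\psi/G)^\xi\pm\langle\psi,v\rangle/G\big)$ and define

$$\hat g=DG\,\Delta_1[(\psi/G)^\xi]\,\xi,\qquad \hat h=D\Big(G^2\Delta_2[f_+]-G^2\Delta_2[f_-]+L\,\Delta_1[(Av/L)^\xi]\Big)\xi.\tag{5}$$

Extend $\hat h$ to all $v$ by scaling.

## 4. Convergence Analysis

Assumptions 2.1–2.3 are in force throughout. Call a pair of estimators *$(\sigma,\ell,\beta)$-good* if, for all $\theta$ and $v$:

- $\|\nabla^2J\|\le\ell$, $\ \mathbb E\|\hat g\|^2\le\sigma^2$ and $\mathbb E\|\hat h\|^2\le\ell^2\|v\|^2$;
- the biases of $\hat g$ and $\hat h$ have norms at most $\beta\sigma$ and $\beta\ell\|v\|$.

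For unbiased estimators, the bound on $\nabla^2J$ follows from the bound on $\hat h$.

**Lemma 4.1** (likelihood-ratio estimators). *With $\bar\kappa=(1-\gamma)^{-1/2}$, the pair (2) is $\big(\bar\kappa GV,\ (4\bar\kappa^2G^2+\bar\kappa L)V,\ 0\big)$-good.*

*Proof.* Condition on $H$, whose law does not depend on $\theta$. Differentiating the trajectory density gives unbiasedness. The partial sums $\Sigma_h$ form a martingale with increments bounded by $G$. Hence $\mathbb E\|\Sigma_h\|^2\le hG^2$ and

$$\mathbb E\|\Sigma_{h+1}\|^4\le\mathbb E\|\Sigma_h\|^4+6G^2\,\mathbb E\|\Sigma_h\|^2+G^4,$$

so $\mathbb E\|\Sigma_h\|^4\le3h^2G^4$.

The conditional mean of $A(s_h,a_h)$ equals that of $-\psi\psi^\top$, whose norm is at most $G^2$. For a unit $v$, the sum $\sum_hA(s_h,a_h)v$ therefore has $L^2$ norm at most $HG^2+\sqrt HL$. Finally use $\mathbb EH=\bar\kappa^2$ and $\mathbb EH^2\le2\bar\kappa^4$. □

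**Lemma 4.2** (loop-free estimators). *The pair of Section 3.1 is $\big(2KGV,\ (28K^2G^2+2KL)V,\ 0\big)$-good and uses at most eight trajectories with resets. If there are $S$ states and $K=S$, it can be sampled on-policy with at most eight trajectories in expectation.*

*Proof.* Each state of a path is chosen with probability $1/K$, so unbiasedness follows from (3) and (4). Each estimate of $Z_s$ has norm at most $2KG$, and each estimate of $W$ has norm at most $3KG$. The stated bounds therefore hold pointwise.

To simulate a reset to $u$, draw trajectories from $\rho$ until one visits $u$, and keep its suffix from the first visit. This has the right law and costs $1/w(u)$ trajectories on average.

We claim that each of the seven resets requests $u$ with probability at most $w(u)/K$. This is immediate for the three resets to $s$ and the reset chosen from $\omega_0$. For a reset chosen from $e_j^+$, the probability is at most

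$$\frac1{K^2}\sum_sw(s)\,\mathbb P(\text{a trajectory from }s\text{ visits }u)\le\frac{w(u)}K.$$

Indeed, the sum is the expected number of states $s$ such that $u$ is visited at or after the first visit to $s$. That number is at most $K$, and it is zero unless $u$ is visited. The total expected cost is at most $1+7S/K=8$. □

The next lemma uses a consequence of Wilson's (1996) algorithm. Let $\mathcal D$ be a finite set that a Markov chain leaves almost surely. Let each state of $\mathcal D$ independently draw one step, and condition on these steps containing no cycle. Following the drawn steps from $x\in\mathcal D$ gives an exit step with the same law as that of the chain started at $x$.

**Lemma 4.3** (tilted estimators). *The pair (5) is $(\sigma,\ell,4d2^{-D})$-good, with $\sigma=16\sqrt dD^3KGV$ and $\ell=512\sqrt dD^5(K^2G^2+KL)V$.*

*Proof.* **Analyticity.** Split the transition graph into strongly connected components. The components crossed by a trajectory have total size at most $K$, because with positive probability a trajectory tours each of them.

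Apply Wilson's description in each component $\mathcal D$ as it is entered. A step includes its action $a_s$, and stopping counts as an exit. Put $f(\mathcal D):=\sum_{s\in\mathcal D}f(s,a_s)$. Tilting the policy multiplies the conditioned law of the steps by $e^{f(\mathcal D)}$ and renormalizes it. Thus

$$\mathcal J(f)=\mathbb E\Big[Y\prod_{\mathcal D\text{ crossed}}\frac{e^{f(\mathcal D)}}{\mathbb E_{\mathcal D}\,e^{f(\mathcal D)}}\Big],\tag{6}$$

where $\mathbb E_{\mathcal D}$ averages over the conditioned steps in $\mathcal D$ under $\pi_\theta$.

For complex $f$ with $|f|\le1/(8K)$, put $a=|\mathcal D|/(8K)\le1/8$. The factor for $\mathcal D$ has modulus at most $e^a/(2-e^a)\le e^{3a}$. So (6) is holomorphic inside this ball and bounded by $e^{3/8}V\le2V$.

Let $\mathcal J'$ and $\mathcal J''$ be its first two differentials at zero. Cauchy's estimate and polarization bound their norms by $16KV$ and $512K^2V$. Substituting $f=\log\pi_{\theta'}-\log\pi_\theta$ in (6) and differentiating under the expectations gives, coordinate by coordinate,

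$$\nabla J=\mathcal J'[\psi],\qquad \nabla^2J\,v=\mathcal J''[\psi,\langle\psi,v\rangle]+\mathcal J'[Av].$$

In particular $\|\nabla^2J\|\le\ell$.

**Size and bias.** The bounds $\|\hat g\|\le\sigma$ and $\|\hat h\|\le\ell\|v\|$ follow directly from (5). There are two sources of bias.

First, for $|f|\le1$ the function $z\mapsto\mathcal J(zf/(16K))$ is bounded by $2V$ on $|z|<2$. Its Taylor polynomial of degree $D$ thus has error at most $2V2^{-D}$ on $[-1,1]$. This contributes at most $2\cdot2^{-D}$ to $\beta$.

Second, if $\|\phi\|\le1$, Hoeffding's inequality gives $\|D\,\mathbb E_\xi[\xi\phi^\xi]-\phi\|\le2de^{-D^2/2}\le2d2^{-D}$ at every $(s,a)$. By linearity and the bounds on $\mathcal J'$ and $\mathcal J''$, clipping contributes at most $2d2^{-D}$ to $\beta$. □

The next lemma is the argument of Shen et al. (2019), with room for bias.

**Lemma 4.4** (recursion). *Put $\alpha=\epsilon/9$, $p=\lceil\sigma/\alpha\rceil$, $\eta=\alpha/\ell$ and $T=\lceil2V\ell/\alpha^2\rceil$. With $(\sigma,\ell,1/p)$-good estimators, Algorithm 1 finds an $\epsilon$-FOSP using at most $2pT+p^2$ samples.*

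*Proof.* The error $g^t-\nabla J(\theta^t)$ is the error at the start of the epoch plus fewer than $p$ increment errors. Their conditional means total at most $\sigma/p+\ell\eta\le2\alpha$ in norm. Their centered parts are orthogonal, with total second moment at most $\sigma^2/p^2+\ell^2\eta^2\le2\alpha^2$. Hence $\mathbb E\|g^t-\nabla J(\theta^t)\|\le3.5\alpha$.

Smoothness gives

$$J(\theta^{t+1})-J(\theta^t)\ge\eta\|\nabla J(\theta^t)\|-2\eta\|g^t-\nabla J(\theta^t)\|-\ell\eta^2/2.$$

Summing over $t$ and using $|J|\le V$ yields $\mathbb E\|\nabla J(\hat\theta)\|\le\alpha+7\alpha+\alpha/2\le\epsilon$. The number of samples is at most $\lceil T/p\rceil p^2+pT$. □

**Theorem 4.1.** *Suppose Assumptions 2.1–2.3 hold and $\epsilon\le GV$. Put $N:=\Gamma^3\big(1+L/(\kappa G^2)\big)$. An $\epsilon$-FOSP can be found with the following expected numbers of trajectories:*

1. *$\mathcal O(N)$ on-policy, if $K\ge(1-\gamma)^{-1/2}$ or if the MDP has at most $K$ states in total;*
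2. *$\mathcal O(N)$ with resets;*
3. *$\mathcal O(Nd\log^8(2d\Gamma))$ off-policy, without resets.*

*Proof.* All three pairs satisfy $\sigma\ge\epsilon$ and $V\ell\ge\epsilon^2$. Lemma 4.4 therefore uses $\mathcal O(\sigma\ell V/\epsilon^3+\sigma^2/\epsilon^2)$ samples.

If $K\ge(1-\gamma)^{-1/2}$, Lemma 4.1 gives all three claims. Otherwise $\kappa=K$, and Lemma 4.2 gives the first two. For the third, use Lemma 4.3. There $p=\mathcal O(\sqrt dD^3\Gamma)$, so some $D=\mathcal O(\log(2d\Gamma))$ makes $4d2^{-D}\le1/p$. □

## 5. Lower Bound

We first build a bounded function whose stationary points lie at the end of a hidden chain. We then build an MDP that evaluates this function at resolution about $1/\kappa$, using $\kappa$ states and $\kappa^2$ steps. Up to logarithms, the chain has $\Gamma$ links and each link costs $\Gamma^2$ trajectories.

### 5.1. A Chain of Hidden Chambers

Let $n,k\ge2$ be even, and pair up the coordinates of $\mathbb R^k$. Draw independent unit vectors $u_1,\dots,u_{n+1}$ by placing $\sqrt{2/k}$ in one uniformly chosen coordinate of each pair and zero in the other. With $e:=(1,\dots,1)/\sqrt k$, we have $\langle u_t,e\rangle=1/\sqrt2$ and $\langle u_t,u_j\rangle\ge0$.

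Put $c_0=0$ and $c_t=c_{t-1}+4u_t$. Let $\mathcal B_t$ be the closed unit ball about $c_t$. Define the chambers and cones

$$\mathcal C_0:=\mathcal B_0,\qquad \mathcal C_t:=\operatorname{conv}(\{c_{t-1}\}\cup\mathcal B_t),$$

$$\mathcal H_t:=\{x\ne c_{t-1}:\ \langle u_t,x-c_{t-1}\rangle\ge0.9\|x-c_{t-1}\|\}.$$

For a fixed unit vector $y$, the variable $\langle u_t,y\rangle$ has mean at most $1/\sqrt2$. It is a sum of independent terms whose squared ranges total at most $4/k$. Hoeffding's inequality gives, for every fixed $x$,

$$\mathbb P(x\in\mathcal H_t\mid u_1,\dots,u_{t-1})\le \exp(-k/60).\tag{7}$$

Let $\mathcal C_t^+$ be the closed $1/8$-neighborhood of $\mathcal C_t$. We use three geometric facts.

- **(G1)** The chamber $\mathcal C_t$ has diameter at most $5$, and $-4\le\langle u_{t+1},x-c_t\rangle\le1$ on it. For $t\ge1$ and $0\le a\le4$, it contains the ball of radius $a/4$ about $c_{t-1}+au_t$.
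- **(G2)** For $t\ge1$, we have $\mathcal B_t\subset\mathcal H_t$ and $\mathcal C_t^+\subset\mathcal B_{t-1}\cup\mathcal H_t$. This holds because $\arcsin\frac14+\arcsin\frac18<\arccos0.9$.
- **(G3)** The sets $\mathcal C_t^+$ and $\mathcal C_j^+$ are disjoint if $|t-j|\ge2$, as one sees by projecting on $e$.

Let $\Pi(a):=200a+400n\sqrt k\,(a-\frac1{20})_+$. Define the concave functions

$$f_{-1}(x):=-\|x\|_1,\qquad f_t(x):=6t+8+\langle u_{t+1},x-c_t\rangle-\Pi(\operatorname{dist}(x,\mathcal C_t))\quad(0\le t\le n),$$

and let $F:=\max_{-1\le t\le n}f_t$. A piece is *active* where it equals $F$. For $t\ge0$:

- **(P1)** $f_t\ge6t+4$ on $\mathcal C_t$, and $f_t\le6t+9-199\operatorname{dist}(\cdot,\mathcal C_t)$ everywhere.
- **(P2)** $\max\{f_t,6t\}$ is $201$-Lipschitz, since the steep part of $\Pi$ acts only where $f_t<6t$.
- **(P3)** $f_t<f_{-1}$ at distance $a>1/10$ from $\mathcal C_t$. There $f_t\le6n+9-200n\sqrt k\,a$, while $f_{-1}\ge-\sqrt k(4n+1+a)$.

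Put $\delta:=10^{-6}/\sqrt k$. Say that a function *rises at $x$* if, along one fixed unit vector, its lower right derivative is at least $10^{-3}$ throughout the closed $\delta$-ball about $x$.

**Lemma 5.1** (no early stationary point). *$F$ rises at every $x\notin\mathcal C_n^+$.*

*Proof.* Let $\mathcal U$ be the $\delta$-ball about $x$. We will choose a target $z$ and put $v=z-x$. If $f_j$ is active at $x'\in\mathcal U$, concavity shows that the right derivative of $F$ along $v$ at $x'$ is at least the *gain* $f_j(x'+v)-f_j(x')$. It suffices to make every gain at least $10^{-3}\|v\|$. By (P3), a piece $f_j$ with $j\ge0$ can be active on $\mathcal U$ only if $x\in\mathcal C_j^+$.

**Case 1: $f_{-1}$ is nowhere active on $\mathcal U$.** Let $t<n$ be the least index that is active somewhere on $\mathcal U$, say at $x'$. By (G3), only $f_t$ and $f_{t+1}$ can be active on $\mathcal U$.

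We claim that $f_t(x')\le6t+8.99$. Suppose not, and let $y$ be the projection of $x'$ on $\mathcal C_t$. Then $\|x'-y\|<10^{-4}$ and $\langle u_{t+1},y-c_t\rangle>0.99$. Write

$$y-c_t=\lambda y'-4(1-\lambda)u_t,\qquad \|y'\|\le1,\quad\lambda\in[0,1],$$

with $\lambda=1$ if $t=0$. Since $\langle u_t,u_{t+1}\rangle\ge0$, we get $\lambda>0.99$ and $\|\lambda y'-u_{t+1}\|\le\sqrt{0.02}$. Hence $\|x'-c_t-u_{t+1}\|<1/4$, and $x'\in\mathcal C_{t+1}$ by (G1). But then $f_{t+1}(x')\ge6t+10>f_t(x')$, a contradiction.

Both pieces are thus at most $6t+8.99$ at $x'$, and at most $6t+8.991$ on $\mathcal U$ by (P2). Take $z=c_t+(1-\delta)u_{t+1}$. Its $\delta$-ball lies in $\mathcal C_t\cap\mathcal C_{t+1}$, and both pieces are at least $6t+9-2\delta$ on that ball. The gains exceed $0.008$, and $\|v\|\le6$.

**Case 2: $f_{-1}$ is active somewhere on $\mathcal U$.** Since $f_{-1}\le0$, (P2) gives $f_j\le6j+1$ on $\mathcal U$ for all $j\ge0$. By (P1), $x$ lies in no chamber.

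Suppose $x\in\mathcal C_t^+$ for some $t\ge1$, and take the largest such $t$. Only $f_{-1}$, $f_{t-1}$ and $f_t$ can be active. Take $z=c_{t-1}+4\delta u_t$, so that $\|v\|\le6$. The $\delta$-ball about $z$ lies in $\mathcal C_{t-1}\cap\mathcal C_t$, so $f_{t-1}$ and $f_t$ gain at least $3$.

By (G2), the vector $x-c_{t-1}$, whose length exceeds $1$, makes an angle below $26^\circ+45^\circ$ with $e$. As $c_{t-1}$ has nonnegative entries,

$$\|x\|_1\ge\sqrt k\langle e,x\rangle\ge\|c_{t-1}\|_1+0.3\sqrt k.$$

So $f_{-1}$ gains at least $\sqrt k(0.3-6\delta)\ge0.2$.

If there is no such $t$, take $z=0$. Since $\|x\|>1$, the piece $f_{-1}$ gains at least $\|x\|/2$. The only other piece that can be active is $f_0$. In that case $\|x\|\le9/8$ and $f_0$ gains at least $3$. □

### 5.2. A Bounded Version

Bounded rewards force a bounded objective, so minima and saddle points must be hidden as well. We attach a copy of the chain to every critical point of a periodic function.

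Set $d=2k$, $P=256n\sqrt k$ and $B=4dP=2048nk^{3/2}$. Let

$$\Phi_0(y):=-\sum_{i=1}^d\operatorname{dist}(y_i,2P\mathbb Z).$$

Tile $\mathbb R^d$ by cubes of side $P$ centered at the points $o\in P\mathbb Z^d$. For each cube, fix a set $I$ of $k$ coordinates on which $o_i/P$ has the same parity. Put $\varsigma=1$ if this parity is even and $\varsigma=-1$ if it is odd. For $y$ in the cube, let $x(y)=(y-o)_I$ and $z(y)=(y-o)_{I^c}$. On the cube, $\Phi_0$ equals $\varsigma f_{-1}(x(y))$ plus a function of $z(y)$.

Let $\chi$ equal $1$ on $[0,P/4]$ and decrease linearly to $0$ at $P/2$. Define

$$\Phi(y):=\Phi_0(y)+\varsigma\,\chi(\|z(y)\|_\infty)\,(F-f_{-1})(x(y)).\tag{8}$$

By (P1) and (P3), the function $F-f_{-1}$ takes values in $[0,16n\sqrt k]$ and vanishes when $\|x\|>4n+2$. The added term therefore vanishes on the boundary of each cube. It follows that $\Phi$ is $B$-Lipschitz and $|\Phi|\le B/2$.

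**Lemma 5.2** (periodic extension). *If $x(y)\notin\mathcal C_n^+$, then $\Phi$ or $-\Phi$ rises at $y$.*

*Proof.* If $\|y-o\|_\infty<P/8$, then near $y$ the function $\Phi$ equals $\varsigma F(x)$ plus a function of $z$, and Lemma 5.1 applies.

Otherwise some coordinate $y_j$ is at distance at least $P/8$ from $P\mathbb Z$. Within distance $1$ of $y$, the function $\Phi_0$ has constant slope $\pm1$ in that coordinate. In each cube meeting this region, the added term is zero on the region if $j\in I$, and is $1/4$-Lipschitz in $y_j$ if $j\notin I$. □

### 5.3. The Cost of Following the Chain

A *query* at $y$ returns an independent random sign with mean $\Phi(y)/B$. Put $Q:=\lfloor B^2/10^5\rfloor$.

**Lemma 5.3** (slow progress). *Suppose $n^2Q\exp(-k/60)\le1/25$. An adaptive randomized algorithm making at most $nQ/4$ queries reaches a query $y$ with $x(y)\in\mathcal C_n^+$ with probability at most $1/8$.*

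*Proof.* We refer to a query by its point $x=x(y)$. Let $F_t:=\max_{j\le t+1}f_j$, which depends only on $u_1,\dots,u_{t+2}$.

**A modified oracle.** Keep an even counter $t$, initially $0$. When a query lies in $\mathcal H_{t+1}\cup\mathcal H_{t+2}$, increase $t$ by $2$, and halt if it reaches $n$. Then answer with $F_t$ in place of $F$ in (8).

Call a query *premature* if it lies in some $\mathcal H_j$ with $t+3\le j\le n$, where $t$ is the counter before the query. The run so far has used only $u_1,\dots,u_{t+2}$. By (7), a premature query occurs with probability at most $(n^2Q/4)\exp(-k/60)\le0.01$.

If a query is not premature, then after the update it lies in no $\mathcal H_j$ with $j>t$. For $j\ge t+2$, (G2) gives $\mathcal C_j^+\subset\mathcal H_{j-1}\cup\mathcal H_j$, so $F_t=F$ at the query. The two oracles can therefore be coupled to agree until a premature query or a halt. Moreover, a query in $\mathcal C_n^+\subset\mathcal H_{n-1}\cup\mathcal H_n$ is premature or causes a halt. It remains to bound the probability of halting.

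**One phase.** Phase $t$ opens with the query that sets the counter to $t$, or with the first query if $t=0$. Condition on the run up to that query and on $u_1,\dots,u_t$. The vectors $u_{t+1},u_{t+2}$ still have their original law. Call the phase *short* if one of its first $Q$ queries lies in $\mathcal H_{t+1}\cup\mathcal H_{t+2}$.

Let $\bar f_t$ be $f_t$ without its linear term, and let $\bar F_t:=\max\{f_{-1},\dots,f_{t-1},\bar f_t\}$. This function does not involve $u_{t+1}$ or $u_{t+2}$. If answers used $\bar F_t$, then by (7) the phase would be short with probability at most $2Q\exp(-k/60)\le0.02$.

Outside $\mathcal H_{t+1}$ we have $|F_t-\bar F_t|\le7$. Indeed, $f_t$ and $\bar f_t$ can be active only on $\mathcal C_t^+$, where they differ by at most $5$. Also, $f_{t+1}$ can be active only on $\mathcal B_t$, where $f_{t+1}\le6t+15=\bar f_t+7$.

Under either function the answers have means in $[-\frac12,\frac12]$. Bounding the Kullback–Leibler divergence by the chi-square divergence, each answer outside $\mathcal H_{t+1}$ contributes at most $66/B^2$. Stop the transcript at the first query in $\mathcal H_{t+1}\cup\mathcal H_{t+2}$, before its answer, or after $Q$ queries. For fixed $u_{t+1},u_{t+2}$, the chain rule and Pinsker's inequality bound the total variation between the two stopped transcripts by $\sqrt{33Q/B^2}\le0.02$. So each phase is short with conditional probability at most $0.04$.

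**All phases.** Halting requires $n/2$ completed phases. Each completed phase that is not short uses at least $Q$ answers, so at least $n/4$ phases must be short. By Markov's inequality this has probability at most $0.08$. The total is at most $0.09$. □

### 5.4. From Queries to Trajectories

**Theorem 5.1.** *There are absolute constants $C$ and $\Gamma_0$ with the following property. Let $\gamma\in[\frac12,1)$, $2\le K\le\infty$, $L\ge G^2$, $\epsilon\le GV$, $\Gamma\ge\Gamma_0$ and $d\ge C\log\Gamma$. There are a policy class and a finite family of MDPs, satisfying Assumptions 2.1–2.3, such that any learner that finds an $\epsilon$-FOSP on every member uses at least*

$$\Gamma^3/\log^{16}\Gamma$$

*trajectories in expectation on some member. This holds even if the learner may start each trajectory at any state and choose its actions arbitrarily.*

*Proof.* Rescale $\theta$ so that $G=1$. Take $k=2\lceil150\log\Gamma\rceil$ and $d=2k$; the policy ignores any further coordinates. Put

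$$q=\lceil\log_2(\kappa\sqrt d)\rceil,\qquad \lambda=2\log\Gamma,\qquad m=\Big\lfloor\frac{\kappa}{2dq}\Big\rfloor,\qquad \mu=\frac{\delta\kappa}{8d^2q\lambda}.$$

Since $\kappa\le\Gamma$, we have $q=\mathcal O(\log\Gamma)$ and $\mu=\Omega(\kappa/\log^{4.5}\Gamma)$. Let $n$ be the largest even integer for which $B\le10^{-5}\mu V/\epsilon$. For large $\Gamma$,

$$n\le B\le\Gamma,\qquad B=\Omega(\Gamma/\log^{4.5}\Gamma),\qquad nQ=\Omega(\Gamma^3/\log^{15}\Gamma).\tag{9}$$

Since $\exp(-k/60)\le\Gamma^{-5}$, Lemma 5.3 applies.

**The MDP.** A trajectory has three stages.

1. In the initial state, the action is $\theta+\sqrt d\,\zeta$, where $\zeta$ has independent standard logistic coordinates. The state stores this vector, rounded to a fine grid, as an estimate $y$ of $\theta$.
2. If $m\ge1$, each coordinate $y_i$ is refined in rounds $j=1,\dots,q$. In each round a walk starts at $0$ and takes actions $\pm1$ until it reaches $\pm m$. The policy chooses $+1$ with probability $1/(1+e^{y_i-\theta_i})$. At the end of the round, $y_i$ moves by $\sqrt d\lambda2^{-j}$ in the direction of the exit. The state records $y$, $i$, $j$ and the position of the walk.
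3. The last transition enters one of two absorbing states, with reward $+R$ or $-R$ per step. The sign has mean $\Phi(\mu y)/B$. All other rewards are zero.

The state space is countable. Scores have norm at most $1$, and log-policy Hessians have norm at most $1/4$. A trajectory visits two states if $m=0$, and at most $2+dq(2m-1)\le\kappa\le K$ states otherwise. So the assumptions hold.

Only the last transition depends on $u_1,\dots,u_{n+1}$. Any trajectory, from any state and under any actions, can therefore be simulated with at most one query.

**The objective.** Ignore the rounding for now. Let $U$ be the number of steps before absorption in the chain without geometric stopping, and let $\xi=y-\theta$ be the final error. The law of $(U,\xi)$ does not depend on $\theta$, and

$$J(\theta)=\frac VB\,\mathbb E\big[\gamma^U\Phi(\mu\theta+\mu\xi)\big].\tag{10}$$

Consider a round with $a=\theta_i-y_i$. By the gambler's ruin formulas, the walk exits at $+m$ with probability $1/(1+e^{-ma})$. Its mean duration is $m\tanh(ma/2)/\tanh(a/2)\le m^2$. Thus $\mathbb EU\le1+dqm^2\le1+1/(1-\gamma)$, and Jensen's inequality gives $\mathbb E\gamma^U\ge1/8$.

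Except with probability $\beta:=d(q+2)e^{-\lambda}$, every initial coordinate error is at most $\sqrt d\lambda$, and every round with $|a|\ge\lambda/m$ moves in the right direction. On this event, induction shows that the error after round $j$ is at most $\sqrt d\lambda2^{-j}+\lambda/m$.

If $m\ge1$, this gives $\|\xi\|\le2\sqrt d\lambda/m$, and $m\ge\kappa/(4dq)$. If $m=0$, then $\|\xi\|\le d\lambda$ and $\kappa<2dq$. In both cases $\|\mu\xi\|\le\delta$.

Now suppose $x(\mu\theta)\notin\mathcal C_n^+$. Apply Fatou's lemma to the difference quotients of (10), in the direction given by Lemma 5.2. On the exceptional event use that $\Phi$ is $B$-Lipschitz. We obtain

$$\|\nabla J(\theta)\|\ge\frac{\mu V}B\Big(10^{-3}\big(\tfrac18-\beta\big)-B\beta\Big)\ge10^{-4}\frac{\mu V}B\ge10\epsilon$$

for large $\Gamma$, because $B\beta\le d(q+2)/\Gamma$.

**Rounding.** Let $J(\theta;y)$ be the objective given that $y$ is stored after the first step. It is a finite sum $\sum_za_z(\theta-y)\Phi(\mu(y+z))$ over the possible total corrections $z$. Each $a_z$ is itself the objective of an MDP with bounded rewards, so its first two derivatives are bounded by Lemma 4.1. Hence $J(\theta;y)$ and $\nabla_\theta J(\theta;y)$ are Lipschitz in $y$, uniformly in $\theta$ and over the family. Since

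$$\nabla J(\theta)=\mathbb E\big[\psi(s_1,a_1)J(\theta;y)+\nabla_\theta J(\theta;y)\big],$$

a fine enough grid changes $\nabla J$ by at most $\epsilon$ everywhere. In the rounded MDP, $\|\nabla J(\theta)\|\le2\epsilon$ therefore implies $x(\mu\theta)\in\mathcal C_n^+$.

**The count.** Suppose a learner finds an $\epsilon$-FOSP on every member with at most $(nQ/4-1)/8$ expected trajectories. By Markov's inequality, with probability at least $3/8$ it stops within $nQ/4-1$ trajectories and has $\|\nabla J(\hat\theta)\|\le2\epsilon$. Simulating it and making one last query at $\mu\hat\theta$ contradicts Lemma 5.3. The theorem follows from (9). □

**Corollary 5.1.** *Under the conditions of Theorem 5.1, suppose also that $L\le\kappa G^2$. Up to powers of $\log\Gamma$, the minimax expected number of trajectories is*

$$\frac{G^3R^3}{\epsilon^3}\,\min\Big\{\frac{K^3}{(1-\gamma)^3},\ \frac1{(1-\gamma)^{9/2}}\Big\}$$

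*in each of three settings: with resets; on-policy when $K\ge(1-\gamma)^{-1/2}$; and off-policy when $d$ is polylogarithmic in $\Gamma$.*

*Proof.* Combine Theorems 4.1 and 5.1, and use $R/2\le(1-\gamma)V\le R$. □

## 6. Related Work

### 6.1. Horizon Dependence of Policy Gradient

The $\mathcal O(1/\epsilon^3)$ rate of HAPG has also been obtained by importance sampling (Xu et al., 2020; Paczolay et al., 2026). The variance and smoothness constants were sharpened by Papini et al. (2022) and Yuan et al. (2022). Lemma 4.1 is a calculation of the same kind, and we claim no novelty for it. Theorem 5.1 shows that no method can improve the resulting horizon exponent in general.

Zhang et al. (2022) give horizon-free regret bounds for tabular MDPs, with polynomial dependence on the numbers of states and actions. Our bounds concern stationary points of a parameterized class and do not depend on the number of actions.

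Several ingredients of our estimators are classical. Crediting only the last action at each state goes back to replacing traces (Singh and Sutton, 1996). Identity (3) is a regenerative calculation in the spirit of Glynn (1990) and Dai and Walter (2021). The Hessian identity (4) is what allows it to be combined with variance reduction. Resets appear in the vine sampling of Schulman et al. (2015). O'Cinneide (1993) showed that the relative sensitivity of a finite chain is controlled by its number of states, and (6) expresses the same phenomenon. Estimating derivatives with signed kernels follows Polyak and Tsybakov (1990).

### 6.2. Lower Bounds for Stationary Points

Carmon et al. (2020) and Arjevani et al. (2020, 2023) prove oracle lower bounds using chains of hidden directions. The closest result to ours is that of Paczolay et al. (2026), who transfer the $\Omega(1/\epsilon^3)$ bound to a policy model with hidden states and actions and parameter-dependent rewards. Theorem 5.1 applies to a fully observed MDP with a known policy class, and it also determines the dependence on the horizon. The lower bounds of Cesani et al. (2026) and Barua and Khodadadian (2026) concern the optimality gap rather than stationarity.

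Hiding a stationary point at the end of a path follows Vavasis (1993) and Bubeck and Mikulincer (2020). Hollender and Zampetakis (2023) used periodic copies to hide both maxima and minima in the plane, and Section 5.2 adapts that idea to higher dimensions. Amplifying a small bias with a finite-state walk goes back to Hellman and Cover (1970).

## Conclusion and Future Work

For $G^2\le L\le\kappa G^2$, and in the settings of Corollary 5.1, the HAPG recursion with suitable estimators is minimax optimal up to logarithms. Its cost is cubic in the smaller of two quantities: the square root of the effective horizon and the number of distinct states in a trajectory.

Several questions remain open. Our hard MDP has infinitely many states, so the optimal dependence on the total number $S$ of states may be better than $S^3$. We do not know whether the factor $d$ is necessary without resets. We have also not determined the logarithmic factors, or the optimal dependence on $L$ when $L\gg\kappa G^2$.

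## 7. Appendix

### 7.1. Cancellation of Loops

The *outcome* of an $s$-stopped path is the symbol "hit" if it reaches $s$, and its final state-action pair otherwise. We also allow $s=\varnothing$, which gives an ordinary trajectory.

**Lemma 7.1.** *Let $f$ be a bounded function of the outcome. If neither $f$ nor the initial distribution depends on $\theta$, then $\nabla\mathbb Ef=\mathbb E[fZ_s]$.*

*Proof.* The likelihood-ratio formula gives $\nabla\mathbb Ef=\mathbb E[f\sum_h\psi(s_h,a_h)]$. It is justified by conditioning on $H$, since $\mathbb EH<\infty$. Group the terms by state. By the Markov property at the first visit to $u$, it suffices to prove, for paths started at $u\neq s$, that

$$\mathbb E\Big[f\sum_{h:\,s_h=u}\psi(u,a_h)\Big]=\mathbb E\big[f\,(\psi_\omega(u)-b_s(u))\big].$$

Such a path is a sequence of independent excursions, ending with the first that does not return to $u$. Let $q\ge1-\gamma$ be the probability of not returning. The final excursion determines $f$ and $\psi_\omega(u)$. It is independent of the preceding loops, including their number.

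The score $\psi$ of the first action of an excursion has mean zero. Hence the expected sum of these scores over all loops is

$$\sum_{j\ge1}(1-q)^{j-1}\,\mathbb E[\psi\mathbf 1_{\text{return}}]=-\frac1q\,\mathbb E[\psi\mathbf 1_{\text{no return}}]=-b_s(u).$$

Independence of the loops from $f$ completes the proof. □

### 7.2. Derivation of the Loop-Free Gradient and Hessian

Apply Lemma 7.1 to ordinary trajectories with $f=Y$. The term for a state $s$ is $w(s)\big(\mathbb E[Y_1\psi_1]-\mathbb EY_1\,\mathbb E\psi_1\big)$, which gives (3).

We now differentiate the summand of (3) for a reachable $s$. It depends on $\theta$ in three ways.

**The visit probability.** Lemma 7.1, with $f$ the indicator of "hit", gives $\nabla w(s)=w(s)\,\mathbb EZ_s(\omega_0)$. This produces the term $Z_s(\omega_0)$ in (4).

**The law of a final excursion.** Let $\nu$ be this law, and let $q$ be the probability that an excursion from $s$ does not return. Let $f$ be a bounded function of the first action and the final state-action pair. Condition on the first step and apply Lemma 7.1 to the remaining $s$-stopped path, assigning the value zero to "hit". This gives

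$$\nabla\big(q\,\nu(f)\big)=q\,\nu(fW).$$

Taking $f=1$ gives $\nabla q=q\,\nu(W)$, and hence

$$\nabla\nu(f)=\nu(fW)-\nu(f)\nu(W).$$

The two copies of $\nu$ in (3) thus contribute the factor $W_1+W_2-2\nu(W)$. Replacing $\nu(W)$ by the independent sample $W_3$ leaves the expectation unchanged.

**The scores.** Differentiating $\psi_1-\psi_2$ gives $A_1-A_2$.

These partial derivatives are jointly continuous, because the integrands are bounded and continuous in $\theta$ and the path laws are continuous in total variation. The product rule therefore gives the summand of (4).

Finally, each summand of (4) is bounded by a constant times $w(s)\|v\|$. We have $\sum_sw(s)\le K$ and $\|\nabla\log w(s)\|\le2KG$. The differentiated series is thus dominated locally uniformly in $\theta$, and (4) follows. □
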